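# How Far Must a Label Propagate under Subpopulation Shift?

Claude

*Autonomous unpublished manuscript*

## Abstract

Label propagation explains domain adaptation by a local mechanism, but its guarantee under subpopulation shift (Cai, Gao, Lee and Lei, 2021) concerns a global optimization problem. We ask how far a classifier must look from a point in order to label it. Suppose the teacher has margin $\gamma$, subpopulations expand by a factor $1+\phi$, and the augmentation graph has degree $\Delta$. For a fixed number of classes and a fixed shift ratio, we show that

$$O\left(\frac{\log(1/\varepsilon)}{\gamma\phi}\cdot\frac{\log\Delta}{\log\log\Delta}\right)$$

hops suffice to match the global guarantee up to a constant factor and an additive $\varepsilon$. The radius does not depend on the number or size of the subpopulations. The first factor is optimal for fixed $\Delta$, and the second is optimal for fixed $\gamma,\phi,\varepsilon$. Without a bound on degree or dimension, no finite radius does appreciably better than random guessing. This holds even with a perfect teacher, two-point subpopulations, and Euclidean balls as augmentations.

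## 1 Introduction

A classifier is often deployed on a population that its training labels did not cover. Unlabeled data can close this gap. Inputs that share an augmentation should receive the same label, so labels can pass from the source domain to the target domain along chains of similar inputs.

Building on Wei et al. (2021), Cai et al. (2021) made this precise. In their model each class is a union of unknown subpopulations. Each subpopulation expands under augmentation, and a teacher classifier favors the correct label on its source part. Among classifiers with consistency error at most $\mu$, the one closest to the teacher then has target error $O(\mu)$, provided the ground truth is a candidate.

That classifier spends one consistency budget over the entire distribution, so its prediction at a point can depend on data arbitrarily far away. This leaves a basic question open:

> *How far does label information have to travel?*

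One might expect the diameter of a subpopulation to be enough. There are two obstacles. First, subpopulations of one class may touch, and it can be ambiguous where each one ends. Resolving this can require crossing about $\log(1/\varepsilon)/\gamma$ of them (Theorem 2.2). Second, a set of negligible mass can surround almost every point with false neighbors, which take about $\log\Delta/\log\log\Delta$ hops to recognize (Theorem 2.3).

Our main result, Theorem 2.1, is that the product of these two lengths always suffices. The proof treats the posterior of a label as a martingale in the radius. Neighboring points have interlaced filtrations, so their posteriors nearly agree after averaging over radii. Expansion and the teacher's margin then force the posteriors to concentrate on the truth. In Section 3 we replace the degree by the dimension of the input or representation space.

In summary, we give: 1) a local guarantee whose excess error decays exponentially in the radius; 2) matching lower bounds for the decay rate and for the dependence on degree; 3) a geometric version, with a proof that it cannot be made dimension-free.

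### 1.1 Related work

Wei et al. (2021), Cai et al. (2021) and Lang et al. (2024) bound the error of a classifier through its global teacher agreement and consistency. Oberman (2026) proves learning rates for regularization on the augmentation graph. He and Huang (2026) quantify the squared-risk gain from Markov smoothing of a weak teacher. We know of no earlier bounds on the radius required in the subpopulation model.

Local and global inference have been compared in labeled block models (Kanade et al., 2014). Sublinear clustering oracles (Peng, 2019; Gluch et al., 2021), including oracles with noisy labels (Fichtenberger et al., 2025), treat clusters of small outer conductance. Here the teacher's errors are adversarial, expansion is measured on vertices, and subpopulations of one class need not be separated.

The closest techniques come from distributed computing. Constant-factor approximation of vertex cover takes $\Theta(\log\Delta/\log\log\Delta)$ rounds (Kuhn et al., 2016; Bar-Yehuda et al., 2017). Theorem 2.3 adapts the idea of Kuhn et al. of hiding structure behind layers of increasing degree and passing to a cover of large girth. We realize it in Euclidean space with $\mathbb Z_2$-homology covers, as used by Arzhantseva et al. (2012). Our upper bound does not use a covering or matching algorithm. Its classical ingredients are the coarea argument, the exponential supermartingale of Freedman (1975), and clipped likelihood ratios in the spirit of Huber (1965).

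## 2 Local Label Propagation in Domain Adaptation

Section 2.1 defines the model and local rules, Section 2.2 states the results, and Section 2.3 outlines the upper bound. Full proofs are in the appendices.

### 2.1 Setting

Let $S,T$ be finitely supported source and target distributions on a set $\mathcal X$, and put $U=\frac12(S+T)$. Points of $\operatorname{supp}U$ are *data points*. The ground truth is $g^*:\mathcal X\to[K]$, and the teacher is $g_{tc}:\operatorname{supp}S\to[K]$. Each point has a set of augmentations $\mathcal B(x)\ni x$.

Data points $x,y$ are *neighbors*, written $x\sim y$, if $\mathcal B(x)\cap\mathcal B(y)\ne\emptyset$. This defines the augmentation graph. Each data point has at most $\Delta$ neighbors, counting itself.

**Assumption 1 (Cai et al., 2021).** For parameters $\gamma,\phi\in(0,1]$ and $r\ge1$, the data points are partitioned into subpopulations. On each subpopulation $C$, the ground truth is a constant $j$, and:

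1. $S(C\cap\{g_{tc}=j\})\ge S(C\cap\{g_{tc}=k\})+\gamma S(C)$ for all $k\ne j$.
2. $T(C)\le rS(C)$.
3. If $A\subset C$ and $U(A)\le U(C)/2$, then $U(\mathcal N(A))\ge(1+\phi)U(A)$. Here $\mathcal N(A)$ consists of the points of $C$ with a neighbor in $A$.

Item 3 is $(\frac12,1+\phi)$-multiplicative expansion. We read the measure $\frac12(S_i+T_i)$ of Cai et al. as $U$ conditioned on the subpopulation, as their proof does. The distinction disappears when $S(C)=T(C)$, which holds in both of our lower bounds.

A point $x$ is *robust* if $g^*$ is constant on $\mathcal B(x)$. Write

$$\mu=U(\text{non-robust points}),\qquad \epsilon_T(g)=T(g\ne g^*),\qquad \lambda=\frac r{\gamma\phi}.$$

The global guarantee of Cai et al. (Theorem 2.1 there) gives $\epsilon_T\le24\lambda\mu$. We call a choice of all the objects above an *instance*.

**Definition 2.1 (Local rule).** The *record* of a data point $x$ consists of $x$, $S(x)$, $T(x)$, $\mathcal B(x)$ and, if defined, $g_{tc}(x)$. The *view* $V_L(x)$ is the set of records within $L$ hops of $x$. It is empty if $x$ is not a data point. A *rule of radius $L$* predicts the label of $x$ from $(x,V_L(x))$.

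A rule may depend on $K,\gamma,\phi,r,\Delta$. It is not told $\mu$ or the partition. Any fixed procedure with $L$ rounds of message passing on the augmentation graph is a rule of radius $L$.

Finally, let $\Lambda=\Lambda(\Delta)$ be the least integer $\Lambda\ge3$ with $\Lambda^{\Lambda-2}\ge2\Delta$. Then $\Lambda=\Theta(\log\Delta/\log\log\Delta)$ as $\Delta\to\infty$.

### 2.2 Main Theorems

**Theorem 2.1 (Bound on Target Error with a Local Rule).** For all integers $m,H\ge1$, there are deterministic rules with the following guarantees on every instance satisfying Assumption 1.

(a) A rule of radius $2m$ has
$$\epsilon_T\le128\lambda\left(\mu+\frac{4\Lambda}m\right).$$

(b) A rule of radius $4H\lceil2016\lambda\Lambda\rceil$ has
$$\epsilon_T\le144K^2\lambda\mu+2K^2\,2^{-H}.$$

Part (a) has no dependence on $K$, while part (b) converges exponentially. The next two theorems also apply to randomized rules.

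**Theorem 2.2 (Lower Bound from the Teacher's Margin).** Let $\gamma\le\frac12$. For every rule of radius $L$, there is an instance on the real line with $K=2$, $S=T$, $\Delta=3$ and $\mu=0$ on which the expected target error is at least
$$\tfrac1{20}\,e^{-9\gamma\phi L}.$$

**Theorem 2.3 (Lower Bound with a Perfect Teacher).** For $L\ge1$ and $\mu_0\in(0,\frac14]$, there is a dimension $d$ such that every rule of radius $L$ has expected target error at least
$$1-\frac1K-2\sqrt{\mu_0}$$
on some instance in $\mathbb R^d$ with these properties:

- $\mathcal B(x)$ is the closed Euclidean ball of radius $\frac12$ about $x$.
- Each subpopulation is one source point and one neighboring target point of equal mass.
- The teacher is correct on every source point, and $\gamma=\phi=r=1$.
- $\mu\le\mu_0$ and $\Delta\le(2L/\mu_0)^{L+1}$.

The same holds for rules that read all records within Euclidean distance $\sqrt L$.

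For $K=2$ and $r=1$, let $L^*$ be the least radius at which $\epsilon_T\le576\lambda\mu+\varepsilon$ can be guaranteed on every input space.

**Corollary 2.1 (Propagation Radius).**

(a) For fixed $\Delta\ge3$, uniformly in $\gamma\le\frac12$, $\phi\le1$ and $\varepsilon\le\frac1{100}$,
$$L^*=\Theta\left(\frac{\log(1/\varepsilon)}{\gamma\phi}\right).$$

(b) For fixed $\gamma,\phi$ and $\varepsilon\in(0,\frac12)$, as $\Delta\to\infty$,
$$L^*=\Theta\left(\frac{\log\Delta}{\log\log\Delta}\right).$$

*Proof.* Theorem 2.1(b) gives both upper bounds. Theorem 2.2 gives the lower bound in (a). For (b), apply Theorem 2.3 with a constant $\mu_0$ such that $576\lambda\mu_0+\varepsilon<\frac12-2\sqrt{\mu_0}$. ∎

**Remark 1.** On the instances of Theorem 2.3, the global algorithm has error $O(\mu_0)$ while local rules are near chance. Its success therefore cannot be explained by any number of propagation steps that depends only on the parameters of Assumption 1 and on $\mu_0$.

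**Remark 2.** Theorem 2.1 is information-theoretic. Its rules read exact masses and come from a minimax argument, and we do not claim that they are efficiently computable. We also do not prove that the product of the two lengths in Corollary 2.1 is necessary when all parameters vary together.

### 2.3 Proof Sketch for Theorem 2.1

Draw the instance from a finitely supported prior $\mathbb P$. Write
$$\langle f\rangle=\mathbb E\sum_xU(x)f(x),\qquad\bar\mu=\mathbb E\mu.$$
It is enough to succeed when the prior is known.

**Lemma 2.1 (Reduction to a Prior).** Suppose that for every such prior, some randomized rule of radius $L$ has expected $U$-error at most $\alpha\bar\mu+\beta$. Then one deterministic rule of radius $L$ has $\epsilon_T\le4(\alpha\mu+\beta)$ on every instance.

Expansion enters only through the next lemma. Call $(f^-,f^+)$ a *bracket* for $f:C\to\mathbb R$ if $f^-\le f\le f^+$, and $f^-(x)\le f^+(y)$ for all neighbors $x,y\in C$.

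**Lemma 2.2 (Narrow Brackets Force Near-Constancy).** If $a$ is a $U$-median of $f$ on a subpopulation $C$, every bracket satisfies
$$\sum_CU|f-a|\le\frac2\phi\sum_CU(f^+-f^-).$$
If $a$ is the $U$-mean, the same holds with $4/\phi$.

We build brackets from posteriors. When $x\sim y$, the ball of radius $2t$ about $y$ lies between the balls of radii $2t-1$ and $2t+1$ about $x$. Accordingly, consider $\sigma$-fields on a finite probability space with
$$\mathcal G_t\subset\mathcal H_t^y\subset\mathcal G_{t+1}\qquad(1\le t\le m),$$
where $y$ takes at most $\Delta$ values. An *interlaced supermartingale* is a family $(W_t,W_t^y)$ such that, for every $y$, the sequence $W_1,W_1^y,W_2,\dots,W_{m+1}$ is a supermartingale for $\mathcal G_1,\mathcal H_1^y,\mathcal G_2,\dots,\mathcal G_{m+1}$.

**Lemma 2.3 (Neighbors Agree on Average over Radii).**

(a) If $W$ is an interlaced supermartingale in $[0,1]$, then $D=\max_y\left|\sum_t(W_t^y-W_t)\right|$ satisfies
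$$\mathbb E(D-\Lambda)_+\le3\Lambda\,\mathbb EW_1.$$

(b) Let $\chi(z)=\min\{(z-1)_+/3,\,1\}$. If $\rho$ is a nonnegative interlaced supermartingale and $x$ is one of the indices, then
$$\mathbb E\max_y\sum_t\big(\chi(\rho_t^x)-\chi(\rho_t^y)\big)\le14\Lambda\,\mathbb E\min(\rho_1,1).$$

Neither bound depends on $m$. Posteriors averaged over $m$ radii thus have brackets of average width $\bar\mu+O(\Lambda/m)$, which leads to Theorem 2.1(a).

Exponential decay needs brackets whose width is proportional to the remaining uncertainty. We get them by applying a clipped square root to likelihood ratios and moving the clipping thresholds as the radius grows.

**Lemma 2.4 (Confusion between Two Classes).** Let $j\ne k$, and let $P(x),Q(x)$ be the posterior probabilities of $g^*(x)=j$ and $g^*(x)=k$ given the view of radius $4H\lceil2016\lambda\Lambda\rceil$. Then
$$\langle\min(P,Q)\rangle\le72\lambda\bar\mu+2^{-H}.$$

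The Bayes error of a posterior $\pi$ is at most $\sum_{j<k}\min(\pi_j,\pi_k)$. So Lemmas 2.4 and 2.1 give Theorem 2.1(b).

## 3 Local Label Propagation in Normed Spaces

When augmentations are small perturbations, the degree grows without bound as the data become denser. The dimension can then take its place.

**Theorem 3.1 (Bound on Target Error, Geometric Version).** Let $\mathcal X$ be a $d$-dimensional normed space. Suppose Assumption 1 holds and each $\mathcal B(x)$ lies in the ball of radius $\delta$ about $x$, with no bound on the degree. Then Theorem 2.1 holds with $\Lambda=\Lambda(7^d)$, where a rule of radius $L$ now reads only the records within distance $(4L+1)\delta$.

For fixed $K$ and $r$, it therefore suffices to look to distance
$$O\left(\delta\cdot\frac d{\log(d+1)}\cdot\frac{\log(1/\varepsilon)}{\gamma\phi}\right).$$
In fixed dimension this is optimal, because the instances of Theorem 2.2 lie on a line, where hops and distance coincide. By Theorem 2.3, some dependence on $d$ is unavoidable even for the Euclidean norm.

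## 4 Conclusion

The radius of label propagation is governed by the teacher's margin and by the degree, as well as by expansion. We determined its order when the degree is fixed and when only the degree varies. The joint dependence, the best dependence on $r$ and $d$, and efficient rules at these radii remain open.

## A Proof of Theorems 2.1 and 3.1

We repeatedly use $S,T\le2U$ and $U(C)\le rS(C)$. We need only three properties of views, for $\ell\ge1$:

- **(V1)** $V_{\ell+1}(x)$ determines $V_\ell(x)$. The view $V_1(x)$ determines whether $x$ is a data point and, if so, the records of $x$ and its neighbors.
- **(V2)** $V_{\ell+1}(y)$ determines $V_\ell(x)$ for every neighbor $x$ of $y$.
- **(V3)** The neighbors $y$ of a data point give at most $\Delta$ distinct sequences $(V_\ell(y))_\ell$, regarded as functions of the instance.

### A.1 Proof of Lemma 2.1

A randomized rule assigns a probability vector to each pair (point, view). These rules form a product of simplices, which is compact and convex. The $U$-error on one instance is a continuous affine function of finitely many coordinates.

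For a finite set of instances, apply von Neumann's minimax theorem to the payoff "$U$-error minus $\alpha\mu$". It gives a rule with $U$-error at most $\alpha\mu+\beta$ on each of them. By the finite intersection property, one rule does so on all instances.

Now output the most probable label. Whenever this label is wrong, the randomized rule errs with probability at least $\frac12$. This loses a factor 2, and $T\le2U$ loses another. ∎

### A.2 Proof of Lemma 2.2

Let $Z_\tau=\{x\in C:f^-(x)\le\tau\le f^+(x)\}$. For $\tau>a$, the set $A=\{f^->\tau\}$ has mass at most $U(C)/2$. The bracket conditions put both $\mathcal N(A)\setminus A$ and $\{f>\tau\}\setminus A$ inside $Z_\tau$. Expansion gives $\phi U(A)\le U(Z_\tau)$, so
$$U(C\cap\{f>\tau\})\le(1+1/\phi)U(Z_\tau)\le\tfrac2\phi U(Z_\tau).$$
For $\tau<a$, the set $A=\{f^+<\tau\}$ gives the same bound for $\{f<\tau\}$. Integrate over $\tau$. Replacing the median by the mean at most doubles the mean absolute deviation. ∎

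### A.3 Proof of Lemma 2.3

**(a)** Put $u=\mathbb EW_1$ and $h(w)=2w-w^2$, which is increasing and concave on $[0,1]$. Define
$$b_t=W_t-\mathbb E[W_{t+1}\mid\mathcal G_t],\qquad v_t=h(W_t)-\mathbb E[h(W_{t+1})\mid\mathcal G_t].$$
These are nonnegative and do not depend on $y$. By telescoping, $\mathbb E\sum b_t\le u$ and $\mathbb E\sum v_t\le2u$.

Fix $y$ and let $d_t=W_t^y-\mathbb E[W_t^y\mid\mathcal G_t]$. These are martingale differences with $|d_t|\le1$ and $|W_t^y-W_t-d_t|\le b_t$. By Jensen's inequality,
$$\mathbb E[h(W_{t+1})\mid\mathcal G_t]\le\mathbb E[h(W_t^y)\mid\mathcal G_t]\le h(W_t)-\mathbb E[d_t^2\mid\mathcal G_t].$$
Hence $\mathbb E[d_t^2\mid\mathcal G_t]\le v_t$.

Let $\theta=\ln\Lambda\ge1$ and $Y_t=\sum_{i\le t}(d_i-\Lambda v_i)$. Since $e^{\theta d}\le1+\theta d+\Lambda d^2$ for $|d|\le1$, the process $e^{\theta Y_t}$ is a supermartingale.

Let $\tau$ be the first $t$ with $\sum_{i\le t}d_i\ge1$. Kolmogorov's maximal inequality gives $\mathbb P(\tau\le m)\le2u$. On this event $Y_\tau\le2$, and outside it $Y_m<1$. Optional stopping gives
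$$\mathbb E(Y_m-\Lambda)_+\le\mathbb E\big[e^{\theta(Y_m-\Lambda)}\mathbf 1_{\tau\le m}\big]\le2u\,\Lambda^{2-\Lambda}\le u/\Delta.$$
The same holds with $-d_t$ in place of $d_t$. Summing over both signs and all $y$,
$$\mathbb E(D-\Lambda)_+\le\mathbb E\sum b_t+\Lambda\,\mathbb E\sum v_t+2u\le3\Lambda u.$$

**(b)** Put $u=\mathbb E\min(\rho_1,1)$. We have
$$\chi(\rho)=\tfrac43\min(\rho/4,1)-\tfrac13\min(\rho,1).$$
Both minima are interlaced supermartingales in $[0,1]$ with initial mean at most $u$. Let $D',D''$ be their deviations as in (a).

The maximum to be bounded is at most $\frac83D'+\frac23D''$. It vanishes outside $E=\{\max_t\rho_t^x>1\}$, and $\mathbb P(E)\le u$ by the maximal inequality for $\min(\rho,1)$. By (a), each of $\mathbb E[D'\mathbf 1_E]$ and $\mathbb E[D''\mathbf 1_E]$ is at most $4\Lambda u$. The total is at most $\frac{40}3\Lambda u$. ∎

### A.4 Proof of Theorem 2.1(a)

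Define the *state* $s(x)$ to be $g^*(x)$ if $x$ is robust, and $*$ otherwise. Robust neighbors share an augmentation and hence a label, so
$$x\sim y,\quad s(x)=k\in[K]\quad\Longrightarrow\quad s(y)\in\{k,*\}.\tag{1}$$

To apply Lemma 2.3 at $x$, we condition on $V_1(x)$, which fixes $U(x)$ and the neighbors of $x$. We then take
$$\mathcal G_t=\sigma(V_{2t-1}(x)),\qquad\mathcal H_t^y=\sigma(V_{2t}(y)).\tag{2}$$
By (V1) and (V2), these fields are interlaced on the conditioning event, and each contains that event. The conditioning therefore changes none of the posteriors. By (V3), at most $\Delta$ indices $y$ are needed.

Let $f(x)\in\mathbb R^K$ be the sum, over $t\le m$, of the posterior law of $g^*(x)$ given $V_{2t}(x)$. For a vector $v$ and $J\subset[K]$, write $v_J=\sum_{k\in J}v_k$. By (1), the functions
$$f_J^-(x)=\min_{y\sim x}\sum_t\mathbb P\big(s(x)\in J\mid V_{2t}(y)\big),\qquad f_J^+(x)=\sum_t\mathbb P\big(s(x)\in J\cup\{*\}\mid V_{2t}(x)\big)$$
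form a bracket for $f_J$. Lemma 2.3(a), applied to the posteriors of $\{s(x)\in J\}$, gives $\mathbb ED\le4\Lambda$. Therefore
$$\langle f_J^+-f_J^-\rangle\le m\bar\mu+4\Lambda.\tag{3}$$

For a source point $x$, define the linear functional
$$\ell_x(v)=\mathbf 1[g_{tc}(x)=g^*(x)]\,v_{[K]}-v_{g_{tc}(x)}.$$
Since $S(x)$ and $g_{tc}(x)$ belong to the view,
$$\mathbb E\sum_xS(x)\ell_x(f(x))=0.\tag{4}$$

Let $J$ be a uniformly random subset of $[K]$. Pairing $J$ with $J\triangle\{k\}$, or with its complement, shows that $|v_k|$ and $|v_{[K]}|$ are at most $2\mathbb E_J|v_J|$. Hence $|\ell_x(v)|\le4\mathbb E_J|v_J|$.

Consider a subpopulation $C$ of class $j$, and let $\bar f$ be the $U$-mean of $f$ on it. The teacher's margin gives
$$\sum_CS\,\ell_x(\bar f)\ge\gamma S(C)(m-\bar f_j)\ge\frac\gamma r\sum_CU(m-f_j).$$
Lemma 2.2 gives
$$\sum_CS\,|\ell_x(f-\bar f)|\le\frac{32}\phi\,\mathbb E_J\sum_CU(f_J^+-f_J^-).$$
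Sum over $C$, take expectations, and use (3) and (4). This yields
$$\langle m-f_{g^*}\rangle\le32\lambda(m\bar\mu+4\Lambda).$$
So the randomized rule $f/m$ has expected $U$-error at most $32\lambda(\bar\mu+4\Lambda/m)$. Apply Lemma 2.1. ∎

### A.5 Proof of Lemma 2.4

**Step 1: Test functions.** For an integer $N\ge0$, let $F_N$ be the piecewise linear interpolation of
$$z\mapsto\min(z,\;2^{-N}\sqrt z,\;1)$$
at the points $4^i$, $i\in\mathbb Z$, with $F_N(0)=0$ and $F_N(\infty)=1$. It is nondecreasing, concave and 1-Lipschitz, and lies below the function it interpolates. Also $F_N\le2F_{N+1}$ and $F_0(z)=\min(z,1)$.

We have $F_N(z)=zF_N(1/z)$, since both sides agree at the nodes and are linear between them. Consequently
$$\Phi_N(a,b)=aF_N(b/a),\qquad\Phi_N(0,b)=0,$$
is symmetric. It is nondecreasing and 1-Lipschitz in each argument.

Listing the increments between nodes gives
$$F_N(z)=\sum_{i<-N}3\cdot4^i\,\chi(z/4^i)+\sum_{-N\le i<N}2^{i-N}\chi(z/4^i).\tag{5}$$
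We also need
$$\sum_{-N\le i<N}2^{i-N}\min(z/4^i,1)\le3F_N(z).\tag{6}$$
It suffices to check (6) at $z=4^l$. There, geometric sums bound the left side by each of $1$, $2\cdot4^l$ and $3\cdot2^{l-N}$.

Put $n=\lceil2016\lambda\Lambda\rceil$ and $m=2Hn$. Split the times $1,\dots,m$ into $2H$ consecutive phases of length $n$. Set $N_a=\max(H-a,0)$. For $t$ in phase $a$, write $F^t=F_{N_a}$ and $\Phi^t=\Phi_{N_a}$.

**Step 2: A bracket.** Given $V_{2t}(x)$, let $P_t,Q_t$ be the posteriors of $g^*(x)=j,k$. Let $p_t,q_t,\nu_t$ be the posteriors of $s(x)=j,k,*$. Thus
$$p_t\le P_t\le p_t+\nu_t,\qquad q_t\le Q_t\le q_t+\nu_t,\qquad\langle\nu_t\rangle=\bar\mu.$$
On points of class $j$, define $f=\sum_tF^t(Q_t/P_t)$. We will bound
$$\Gamma=\langle\mathbf 1_{g^*=j}\,f\rangle=\sum_t\langle\Phi^t(P_t,Q_t)\rangle,$$
which is symmetric in $j$ and $k$.

At a point $x$, consider the disjoint events $A=\{s(x)\in\{j,*\}\}$ and $A'=\{s(x)=k\}$. Note that $\{g^*(x)=j\}\subset A$. With the fields (2), define on $A$
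$$\rho_t=\frac{\mathbb P(A'\mid\mathcal G_t)}{\mathbb P(A\mid\mathcal G_t)},\qquad\rho_t^y=\frac{\mathbb P(A'\mid\mathcal H_t^y)}{\mathbb P(A\mid\mathcal H_t^y)}.$$
This is an interlaced supermartingale under $\mathbb P(\cdot\mid A)$. Indeed, when an atom $E$ splits into atoms $E'$, the conditional mean of the next ratio is
$$\sum_{E':\,\mathbb P(A\cap E')>0}\frac{\mathbb P(A'\cap E')}{\mathbb P(A\cap E)}\le\frac{\mathbb P(A'\cap E)}{\mathbb P(A\cap E)}.$$

On $A$, set
$$f^-(x)=\min_{y\sim x}\sum_tF^t(\rho_t^y),\qquad f^0(x)=\sum_tF^t(\rho_t^x),\qquad f^+(x)=\sum_tF^t\Big(\frac{q_t+\nu_t}{p_t}\Big).$$
The last ratio is read as $\infty$ when $p_t=0$. Since $\rho_t^x=q_t/(p_t+\nu_t)$, we have $f^-\le f^0\le f^+$ on $A$, and $f^0\le f\le f^+$ on class $j$.

For $y\sim x$, apply (1) to both the numerator and the denominator of $\rho_t^y$. This gives
$$\rho_t^y\le\frac{q_t(y)+\nu_t(y)}{p_t(y)}.$$
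So $(f^-,f^+)$ is a bracket for $f$ on every subpopulation of class $j$.

**Step 3: Its width.** Suppressing $t$, we have
$$(p+\nu)\Big[F\Big(\frac{q+\nu}p\Big)-F\Big(\frac q{p+\nu}\Big)\Big]\le\nu+\Phi(p,q+\nu)-\Phi(p+\nu,q)\le2\nu.$$
Also $\Phi(p+\nu,q)\le\Phi(P,Q)+\nu$. Since the posterior of $A$ is $p+\nu$, these give
$$\langle\mathbf 1_A(f^+-f^0)\rangle\le2m\bar\mu,\qquad\langle\mathbf 1_Af^0\rangle\le\Gamma+m\bar\mu.\tag{7}$$

It remains to bound $f^0-f^-$. Condition on a value of $V_1(x)$ for which $\mathbb P(A)>0$, and write $\mathbb E_A$ for expectation given $A$. Let $t_a$ be the first time of phase $a$, and put
$$u_a=\mathbb E_AF_{N_a}(\rho_{t_a}).$$
Expand each $F^t$ by (5), and group the terms as follows.

- In each phase $a$, treat each term of the second sum separately, over that phase alone.
- The terms $i\le-H$ of the first sum are present from time 1 to time $m$.
- For $2\le a\le H$, the term $i=-N_a-1$ of the first sum is present from time $t_a$ to time $m$.

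The maximum over $y$ of a sum is at most the sum of the maxima. We can therefore apply Lemma 2.3(b) to $\rho/4^i$ on each of these time intervals, and add the results.

Apart from the factor $14\Lambda$, the first group contributes at most $3u_a$ per phase, by (6). The second contributes at most $\sum_{i\le-H}3\cdot4^i=4^{1-H}$. Each term of the third contributes $3\mathbb E_A\min(\rho_{t_a},4^{-N_a-1})\le3u_a$. Hence
$$\mathbb E_A(f^0-f^-)\le14\Lambda\Big(4^{1-H}+6\sum_au_a\Big).$$

For $a\ge2$, we have $F_{N_a}\le2F_{N_{a-1}}$, and $F_{N_{a-1}}(\rho)$ is a supermartingale. So $u_a\le2\mathbb E_AF^t(\rho_t^x)$ for every $t$ in phase $a-1$. Averaging over that phase and summing over $a$ gives
$$\sum_{a\ge2}u_a\le\frac2n\,\mathbb E_Af^0.$$
For the first phase,
$$\mathbb P(A)u_1\le2^{1-H}\,\mathbb E\sqrt{\mathbb P(A\mid\mathcal G_1)\mathbb P(A'\mid\mathcal G_1)}\le2^{-H}.$$

Multiply by $U(x)\mathbb P(A)$, average over $V_1(x)$, and sum over $x$. Using $4^{1-H}\le2\cdot2^{-H}$, we get
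$$\langle\mathbf 1_A(f^0-f^-)\rangle\le112\Lambda2^{-H}+\frac{168\Lambda}n\langle\mathbf 1_Af^0\rangle.$$
With (7) and $168\Lambda\le n$, this yields
$$\langle\mathbf 1_{g^*=j}(f^+-f^-)\rangle\le\mathcal E:=3m\bar\mu+112\Lambda2^{-H}+\frac{168\Lambda}n\Gamma.\tag{8}$$

**Step 4: The teacher.** Let $\xi=\mathbf 1[g_{tc}=j]-\mathbf 1[g_{tc}=k]$. On a subpopulation $C$ of class $j$, let $c\ge0$ be a $U$-median of $f$. The margin and Lemma 2.2 give
$$\begin{aligned}\sum_CS\xi f&\ge\gamma S(C)c-2\sum_CU|f-c|\\&\ge\frac\gamma r\sum_CUf-3\sum_CU|f-c|\\&\ge\frac\gamma r\sum_CUf-\frac6\phi\sum_CU(f^+-f^-).\end{aligned}$$
Sum over these subpopulations and take expectations. Since $S(x)\xi(x)$ belongs to the view, (8) gives
$$\sum_t\mathbb E\sum_xS(x)\xi(x)\,\Phi^t(P_t,Q_t)\ge\frac\gamma r\Gamma-\frac6\phi\mathcal E.$$

Exchanging $j$ and $k$ negates the left side and preserves the right side. Adding the two inequalities gives $\Gamma\le6\lambda\mathcal E$. By the choice of $n$, the coefficient of $\Gamma$ in $6\lambda\mathcal E$ is at most $\frac12$. Therefore
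$$\Gamma\le36\lambda m\bar\mu+n2^{-H}.$$

For the last $Hn=m/2$ times, $\Phi^t(P_t,Q_t)=\min(P_t,Q_t)$. By Jensen's inequality, $\langle\min(P_t,Q_t)\rangle$ is nonincreasing in $t$. Hence
$$\langle\min(P_m,Q_m)\rangle\le\frac{\Gamma}{Hn}\le72\lambda\bar\mu+2^{-H}.$$
The radius at time $m$ is $2m=4Hn$, as required. ∎

### A.6 Proof of Theorem 3.1

Fix a maximal $\delta$-separated subset of $\mathcal X$. Assign to each $x$ a point $z(x)$ of it within distance $\delta$. Redefine $V_\ell(x)$ as the set of records within distance $4\ell\delta$ of $z(x)$.

Neighbors satisfy $\|x-y\|\le2\delta$, and hence $\|z(x)-z(y)\|\le4\delta$. This gives (V1) and (V2). The view at $y$ depends only on $z(y)$, which lies within $3\delta$ of $x$. Comparing the volumes of balls of radii $\delta/2$ and $7\delta/2$ leaves at most $7^d$ choices for $z(y)$. This gives (V3) with $\Delta=7^d$.

The preceding proofs now apply, and $V_L(x)$ contains only records within distance $(4L+1)\delta$ of $x$. ∎

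## B Proof of the Lower Bounds

### B.1 Proof of Theorem 2.2

Let $\mathcal B(x)=[x-\frac12,x+\frac12]$, and put
$$\beta=\frac{1+\gamma}{1-\gamma}\le3,\qquad w=\max\Big(1,\Big\lfloor\frac1{2\phi}\Big\rfloor\Big)\ge\frac1{4\phi}.$$
The data points are consecutive integers, divided into blocks $0,\dots,J$ of $w$ points each. Let $S=T$ give each point of block $i$ mass proportional to $\beta^i$. On blocks $0,\dots,J-1$, the teacher alternates between labels 1 and 2 from block to block.

For $k\in\{1,2\}$, instance $I_k$ has $g^*\equiv k$, and its teacher labels block $J$ by $k$. In particular $\mu=0$.

In either instance, every wrongly labeled block is followed by a correctly labeled block. Make each such pair a subpopulation, and make each remaining block a subpopulation by itself. The teacher's margin is at least $(\beta-1)/(\beta+1)=\gamma$.

To check expansion, suppose first that $\phi\le\frac12$. Every point has at least a fraction $1/(4w)\ge\phi/2$ of its subpopulation's mass. A nonempty proper subset of a path gains at least one point, which gives item 3 of Assumption 1. If $\phi>\frac12$, each subpopulation is one point or two neighbors, and item 3 is immediate.

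Put $h=\lceil L/w\rceil\le4\phi L+1$. Points in blocks $0,\dots,J-h-1$ have the same view and different labels in the two instances. Their mass tends to $\beta^{-h-1}$ as $J\to\infty$. By convexity, $\ln\beta\le2\gamma\ln3$ for $\gamma\le\frac12$, so
$$\beta^{-h-1}\ge\tfrac19e^{-9\gamma\phi L}.$$
On one of the instances the rule errs on at least half of this mass in expectation. Take $J$ large. ∎

### B.2 Proof of Theorem 2.3

Let $M=\lceil L/\mu_0\rceil\ge4$. We build a graph in which almost every target point has $M$ indistinguishable candidates for its source partner.

**Step 1: Levels.** Define $D_0=1$, $D_1=M$, and for $1\le i\le L$,
$$a_i=D_i-D_{i-1},\qquad D_{i+1}=1+\big(M+(i-2)_+\big)a_i.$$
By induction, $2D_i\le D_{i+1}\le(M+L)D_i$.

Take an even $n\ge D_L$. Level 0 consists of $M$ groups of $n$ vertices, and each of the levels $1,\dots,L$ has $n$ vertices. Add:

- a perfect matching inside each level;
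- an $a_j$-regular bipartite graph between each group of level 0 and each level $j\ge1$;
- an $a_j$-regular bipartite graph between levels $i$ and $j$ whenever $1\le i\le j-2$.

A vertex at level $i$ has $D_{i+1}$ adjacent vertices at levels at most $i+1$, and $a_k$ at each level $k\ge i+2$. Therefore:

> (★) For $j\le L$, every vertex at a level below $j$ has $D_j$ adjacent vertices at levels at most $j$, and $a_k$ at each level $k>j$.

All degrees are at most $D_{L+1}$, and $D_{L+1}+1\le(M+L)^{L+1}\le(2L/\mu_0)^{L+1}$.

The adjacency counts between levels survive passing to a connected component or a finite cover. In any such graph, double counting shows that level 0 is $M$ times as large as each other level.

**Step 2: Symmetry.** Write $v\equiv_hv'$ if $v,v'$ have the same level, or both have level at most $L-h$. This implies $v\equiv_{h-1}v'$. For an edge $pv$, let $\mathcal T_h(p,v)$ be the rooted tree of non-backtracking walks from $v$ of length at most $h$ whose first step avoids $p$.

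We claim that $v\equiv_hv'$ and $p\equiv_hp'$ imply $\mathcal T_h(p,v)\cong\mathcal T_h(p',v')$. The case $h=0$ is trivial. For $h\ge1$, (★) shows that $v$ and $v'$ have equally many adjacent vertices in each class of $\equiv_{h-1}$. Choose a class-preserving bijection that sends $p$ to $p'$, and apply induction to the remaining pairs.

Take $h=L-1$, and let $p=p'=x$ have level 0. The $M$ vertices of levels 0 and 1 adjacent to $x$ then carry isomorphic trees of depth $L-1$.

**Step 3: Euclidean realization.** For a finite connected graph $G=(V,E)$ with base vertex $v_0$, let $\partial:\mathbb F_2^E\to\mathbb F_2^V$ be the boundary map. Define
$$\widetilde G=\{z\in\mathbb F_2^E:\partial z=v_0+v\text{ for some }v\in V\},$$
joining two points when they differ in one coordinate. The map $z\mapsto v$ is a covering, since $z+e\in\widetilde G$ exactly when $e$ is incident to $v$.

A cycle in $\widetilde G$ projects to a closed non-backtracking walk that uses every edge an even number of times. So the girth at least doubles. Iterating, and taking components as needed, we obtain a connected graph $G$ with the adjacency counts of Step 1 and girth greater than $2L+1$. The data points are the vertices of its cover $\widetilde G\subset\{0,1\}^d$, where $d=|E|$.

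Each radius-$L$ ball of $\widetilde G$ is a tree whose edges use distinct coordinates. Moreover, if distinct $z,z'\in\widetilde G$ differ in at most $L$ coordinates, then $z+z'$ is a nonempty forest with at most two odd-degree vertices. It is therefore a path between their projections. So the radius-$L$ graph ball consists exactly of the data points within Euclidean distance $\sqrt L$. With augmentation balls of radius $\frac12$, the augmentation graph is $\widetilde G$.

**Step 4: The instance.** Let $S$ be uniform on the data points of even weight, and $T$ uniform on those of odd weight. The matchings inside the levels pair each source with a target. These pairs are the subpopulations. Give them independent uniform labels in $[K]$, and let the teacher be correct. Assumption 1 holds with $\gamma=\phi=r=1$.

The augmentation balls of two level-0 points meet only if the points are partners, and no ball contains a second data point. We can therefore extend $g^*$ to be constant on each level-0 ball. The other levels have mass $L/(M+L)\le\mu_0$ under both $S$ and $T$, so $\mu\le\mu_0$.

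Finally, apply a uniformly random symmetry $\pi$ of the cube to the whole instance.

**Step 5: The error.** Fix a level-0 target $x$. Let $y_1,\dots,y_M$ be its adjacent vertices of levels 0 and 1, with $y_1$ its partner. By Step 2, for each $i$ some automorphism $\alpha$ of the radius-$L$ ball fixes $x$ and exchanges $y_1$ with $y_i$. It maps sources to sources. Because the edges of the ball use distinct coordinates, it extends to a symmetry of the cube.

The labels of the sources in the ball are independent and uniform. Composing both $\pi$ and this labeling with $\alpha$ preserves their joint law and leaves the rule's input at $\pi(x)$ unchanged. The prediction is thus equally likely to match the label of each $y_i$.

Let $\hat p$ be the empirical distribution of these $M$ labels. The probability of a correct prediction is at most
$$\mathbb E\max_k\hat p_k\le\frac1K+\Big(\sum_k\operatorname{Var}\hat p_k\Big)^{1/2}\le\frac1K+\frac1{\sqrt M}.$$
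Level-0 targets have $T$-mass at least $1-\mu_0$. The expected target error is therefore at least $1-1/K-\sqrt{\mu_0}-\mu_0\ge1-1/K-2\sqrt{\mu_0}$. Some choice of the labels and of $\pi$ attains this bound. ∎
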